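# On portfolio choice by managers who compete to outperform one another

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ managers, each of whom maximises the probability of finishing ahead of an index and of all the other managers. Each manager may trade in a different incomplete semimartingale market with an equivalent local martingale measure. Fair lotteries, which may depend on a public signal, are allowed at the horizon. We prove that a Nash equilibrium exists and obtain it from a monotone variational inequality. At most two managers finish this equilibrium with positive wealth. For geometric Brownian motion markets with convex constraints, where one manager has the highest growth rate and cannot replicate the index exactly, we find the decay rate of the probability that this manager loses. The rate is the same in every equilibrium. With unconstrained portfolios, a common safe rate and no index, the entry of a second copy of the best manager makes it exponentially more likely that a weaker manager wins.

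## 1 Introduction

A fund manager is usually judged against other managers as well as against an index. The theory of portfolio choice by the outperformance probability has mostly dealt with the index. It originates in the work of Browne [6], Pham [18] and Stutzer [22]. For a multidimensional geometric Brownian motion model, Puhalskii [19] expressed the optimal decay rates of the shortfall and outperformance probabilities through two variational problems and showed that constant proportion portfolios attain them. Factor models were treated by Hata, Nagai and Sheu [10], Nagai [17] and Puhalskii [20]. In all these papers the benchmark is given. Here it is the best of an index and a number of rivals, who pursue the same goal and have different investment opportunities.

Bell and Cover [4, 5] solved such a game for two investors in a common market: both hold the log-optimal portfolio and take a fair lottery. Garivaltis [9] gave a continuous-time version. Browne [7] let two investors trade different stocks and solved games based on exit times and on a power of the wealth ratio. Games with utilities of relative wealth were studied by Basak and Makarov [2] and by Lacker and Zariphopoulou [14]. Contests in which many players gamble but do not invest were analysed by Dulleck, Frijters and Podczeck [8], Wagman and Conitzer [23], Seel and Strack [21], and Alpern and Howard [1]. The closest existence theorem known to us is that of Liu, Ni, Shen, Wang and Zhang [15] for the General Lotto game, which extends the two-player theory of Kovenock and Roberson [12]. In financial terms, it covers complete markets with finitely many states. It does not need a public signal.

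Our first goal is to construct an equilibrium for any number of managers with arbitrary, different and incomplete markets. There are two obstacles: the payoffs are discontinuous, and the sets of attainable wealths are not compact. As in [4], we allow fair lotteries, and we let them depend on a public signal. We use the signal to turn any vector of terminal wealths into a randomly chosen duel between two managers. Equilibria with two active players, and the laws used in a duel, are familiar from all-pay auctions and Lotto games, see Baye, Kovenock and de Vries [3] and [12, 23]. The new observation is that the reduction to duels makes the $N$-player game monotone. Minty's method [16] and the convex compactness theorem of Žitković [24] then replace a fixed point theorem.

Our second goal is to determine who wins. We bound the equilibrium probabilities, in general markets and at any horizon, in terms of problems with a given benchmark. For the model of [19], with convex constraints added, these bounds yield exact decay rates. The rates reveal an unexpected effect. A manager who is alone at the top protects herself against rare market scenarios. Two managers who share the best market do not, and the others then have the same chance, up to constant factors, as against a passive log-optimal portfolio. For instance, if the best market has Sharpe ratio $\theta$, a manager with access only to cash and lotteries wins with probability about $e^{-\theta^2t/4}$ against one skilled rival and about $e^{-\theta^2t/8}$ against two.

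Section 2 describes the game and states the results. Theorem 2.1 constructs the equilibrium, Theorem 2.2 gives the bounds, and Theorem 2.3 gives the decay rates. Section 3 treats the finite-dimensional problems. The theorems are proved in Sections 4, 5 and 6. Section 7 contains examples and comments.

## 2 A model description, heuristics, and the main results

There are $N\ge2$ managers. A $\sigma$-algebra $\mathcal F$ represents what is known at the horizon. The index is an $\mathcal F$-measurable random variable $I\ge0$, with $I=0$ meaning that there is no index. The terminal wealths that manager $i$ can attain by trading form a set $\mathcal X_i$ of nonnegative $\mathcal F$-measurable random variables. We assume throughout that

**(C)** each $\mathcal X_i$ is convex, is closed and bounded in probability, and contains a strictly positive element.

Condition (C) holds for the set of nonnegative claims that can be superreplicated from a given positive capital in a semimartingale market with an equivalent local martingale measure, see Kramkov and Schachermayer [13, Proposition 3.1]. No relation between the sets $\mathcal X_i$ is assumed.

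Let $\xi_0,\xi_1,\dots,\xi_N$ be uniform on $[0,1]$ and independent of each other and of $\mathcal F$. The signal $\xi_0$ is public, while $\xi_i$ belongs to manager $i$. A *strategy* of manager $i$ is a random variable $Z_i\ge0$, measurable with respect to $\mathcal F\vee\sigma(\xi_0,\xi_i)$, such that
$$\mathbf E(Z_i\mid\mathcal F)\le X\quad\text{for some }X\in\mathcal X_i .$$
Thus, the manager trades and then stakes the proceeds on a fair lottery. Since $\xi_i$ can be split into independent uniform variables, additional private randomisation is available when needed.

The manager with the greatest $Z_i$ wins, provided that $Z_i\ge I$. Ties are resolved by a fixed order of priority. We write $p_i$ for the probability that manager $i$ wins. An *equilibrium* is a collection of strategies such that no manager $i$ can increase $p_i$ by changing $Z_i$ alone.

We first describe the lotteries to be used when the index has value $h\ge0$ and the wealths form a vector $x\in\mathbb R_+^N$, where $(h,x)\ne0$. Let $S=\sum_ix_i$, $\bar x=\max(h,x_1,\dots,x_N)$, and
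$$M=\max\bigl(S,\ \bar x+\sqrt{\bar x^2-h^2}\bigr),\qquad \mu=\frac{M^2+h^2}{2M},\qquad \nu=\frac{M^2-h^2}{2M}. \tag{2.1}$$
Then $\mu+\nu=M$ and $\nu\le\mu$. The function $m\mapsto(m^2+h^2)/(2m)$ increases for $m\ge h$ and equals $\bar x$ at $\bar x+\sqrt{\bar x^2-h^2}$. Hence, $\bar x\le\mu$, with equality if $M>S$. There are three cases:

(a) $S\le h$. Then $M=\mu=h>0$ and $\nu=0$.

(b) $h<S=M$.

(c) $h<S<M$. Then exactly one manager $d$ has $x_d=\mu$, and $S-x_d<\nu$. We call $d$ *dominant*.

In case (c), let $\delta_d=(M-S)/\nu\in(0,1]$. In all other instances, let $\delta_i=0$.

A *duel* between managers $a\ne b$, where $a=d$ in case (c), is the following collection of lotteries. Manager $a$ receives $\max(h,M\xi_a)$. Manager $b$ receives a function of $\xi_b$ that has density $(1-\delta_a)/M$ on $(h,M)$ and has its remaining mass at $0$. The others receive nothing. The vector of means is
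$$\mu e_a+(1-\delta_a)\nu e_b, \tag{2.2}$$
where the $e_i$ are the coordinate vectors. By Lemma 3.1, $x$ is a convex combination of the vectors (2.2) and, in case (a), of the zero vector. The *duel lotteries* for $(h,x)$ use $\xi_0$ to select a duel with these weights. If the zero vector is selected, everyone receives nothing.

For $y\ge0$, with the convention that $y/0=\infty$, define
$$V_i(y,x)=\delta_i+(1-\delta_i)\min\Bigl(\frac yM,1\Bigr),\qquad U_i(y,x)=\min\Bigl(V_i(y,x),\frac yh\Bigr). \tag{2.3}$$
Both functions are concave, continuous and nondecreasing in $y$. When the arguments are random, we take $h=I$.

**Theorem 2.1.** *Under (C), there exists $\hat X\in\mathcal X_1\times\dots\times\mathcal X_N$ such that $(I,\hat X)\neq0$ a.s. and*
$$\mathbf E\,U_i(Y,\hat X)\le \mathbf E\,U_i(\hat X_i,\hat X)\quad\text{for all }i\text{ and all }Y\in\mathcal X_i. \tag{2.4}$$
*For every such $\hat X$, the duel lotteries for $(I,\hat X)$ form an equilibrium, and $p_i=\mathbf E\,U_i(\hat X_i,\hat X)$.*

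We call these *duel equilibria*. There may be other equilibria, and most of what follows applies to them too.

For an $\mathcal F$-measurable benchmark $B\ge0$, let
$$\Gamma_i(B)=\sup_{Y\in\mathcal X_i}\mathbf E\min(Y/B,1).$$
By the conditional Markov inequality and the choice $Z_i=B\mathbf 1_{\{\xi_i\le Y/B\}}$, this is the supremum of $\mathbf P(Z_i\ge B)$ over the strategies of manager $i$. It is therefore the optimal outperformance probability for a given benchmark. Let also
$$D_j=\inf_{X\in\mathcal X_1}\Gamma_j(X).$$
A *numéraire* of a set $\mathcal Y$ is a strictly positive $X^*\in\mathcal Y$ such that $\mathbf E(Y/X^*)\le1$ for all $Y\in\mathcal Y$. Every set satisfying (C) has one, see Kardaras [11].

**Theorem 2.2.** *Under (C), the following hold in every equilibrium.*

1. *$\displaystyle\frac12\max_j\Gamma_j(I)\le\sum_jp_j\le\sum_j\Gamma_j(I)$.*

2. *$\displaystyle\max\Bigl(1-\Gamma_1(I),\ \frac1{16}\max_{j\ge2}D_j\Bigr)\le1-p_1\le1-\Gamma_1(NI)+N\sum_{j\ge2}D_j$.*

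3. *Let $I=0$ and $2\le n<N$. Let $\mathcal X_i=k_i\mathcal Y$ for $i\le n$, where $k_i>0$, $\sum_{i\le n}k_i=1$, and $\mathcal Y$ has numéraire $X^*$. Suppose that either $n=2$, or the equilibrium is a duel equilibrium and $\max_{i\le n}k_i\le1/2$. Then*
$$\frac{\min_{i\le n}k_i}{10N}\,\max_{j>n}\Gamma_j(X^*)\le\sum_{j>n}p_j\le2\sum_{j>n}\Gamma_j(X^*).$$

We now turn to the long run. Let $W$ be an $m$-dimensional standard Wiener process relative to a filtration $(\mathcal F_s)$, and let $\mathcal F=\mathcal F_t$. The wealth of manager $i$ starts from a positive constant and obeys the equation
$$\frac{dX_s}{X_s}=(r_i+\theta_i\cdot u_s)\,ds+u_s\cdot dW_s .$$
The exposure $u_s$ is progressively measurable, is locally square integrable a.s., and takes values in a nonempty closed convex set $K_i\subset\mathbb R^m$. The set $\mathcal X_i$ is the closure in probability of the set of all such $X_t$. The arbitrage-free markets of [19] correspond to $K_i$ being a linear subspace. The index, if present, starts from a positive constant and obeys $dI_s/I_s=\alpha\,ds+\beta\cdot dW_s$. A required rate of outperformance can be absorbed into $\alpha$.

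Let $g_i(u)=r_i+\theta_i\cdot u-\|u\|^2/2$ and
$$G_i(v)=\max_{u\in K_i}\bigl(g_i(u)+u\cdot v\bigr)=r_i+\frac12\|\theta_i+v\|^2-\frac12\operatorname{dist}(\theta_i+v,K_i)^2. \tag{2.5}$$
The maximum is attained at the projection $u_i(v)$ of $\theta_i+v$ onto $K_i$, and $\nabla G_i=u_i$. The maximal growth rate is $w_i=G_i(0)$.

We use this notation for two passive portfolios as well. Label $0$ refers to the index, with $K_0=\{\beta\}$, $r_0=\alpha$ and $\theta_0=0$. Label $*$ refers to the log-optimal portfolio of manager 1, with $K_*=\{u_1(0)\}$, $r_*=r_1$ and $\theta_*=\theta_1$.

The hindsight heuristic of [19] suggests the rates. The path $W_s\approx vs$ has probability about $e^{-t\|v\|^2/2}$, and along it manager $i$ can grow at rate $G_i(v)$. A manager who trails by a factor of $e^{tz}$ can catch up through a lottery with probability $e^{-tz}$. This leads to
$$R_{ij}=\min_{v\in\mathbb R^m}\Bigl(\frac12\|v\|^2+\bigl(G_i(v)-G_j(v)\bigr)^+\Bigr). \tag{2.6}$$
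The index takes no lotteries, so for the shortfall we use, as in [19],
$$J=\inf\Bigl(\frac12\|v\|^2;\ G_1(v)\le G_0(v)\Bigr). \tag{2.7}$$
We let $J=\infty$ if the set is empty or if there is no index. The next theorem confirms the heuristic for a sole leader and shows that it fails when the lead is shared.

**Theorem 2.3.** *Condition (C) holds in this model. Let an arbitrary equilibrium be chosen for each horizon $t$.*

1. *If there is an index and $w_0>w_j$ for all $j\ge1$, then*
$$\lim_{t\to\infty}\frac1t\ln\sum_jp_j=-\min_{j\ge1}R_{0j}.$$

2. *Let $w_1>w_j$ for all $j\ge2$. If there is an index, suppose also that $w_1>w_0$ and that either $\beta\notin K_1$ or $r_1+\theta_1\cdot\beta\ne\alpha$. Then*
$$\lim_{t\to\infty}\frac1t\ln(1-p_1)=-\min\Bigl(J,\ \min_{j\ge2}R_{1j}\Bigr).$$
*Manager 1 can secure at least this decay rate against arbitrary strategies by dividing her capital equally among $N$ constant proportion portfolios.*

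3. *Suppose that there is no index, that managers $1,\dots,n$ have the same $(r_i,\theta_i,K_i)$, where $2\le n<N$, and that $w_1>w_j$ for $j>n$. If $n\ge3$, suppose also that duel equilibria are chosen and that none of these $n$ managers owns more than half of their joint initial capital. Then*
$$\lim_{t\to\infty}\frac1t\ln\sum_{j>n}p_j=-\min_{j>n}R_{*j}.$$

4. *If $K_1$ and $K_j$ are linear subspaces, $r_1=r_j$ and $w_1>w_j$, then $0<R_{*j}<R_{1j}$.*

Parts 2, 3 and 4, with $n=2$, give the effect announced in the abstract. It occurs whichever equilibria are played and however small the capital of the second copy is.

## 3 Solving the game at the horizon and the variational problem

In the first three lemmas, $h\ge0$ is fixed and wealth vectors $x$ satisfy $(h,x)\ne0$. Let $A(x)=\min(S/h,1)$.

**Lemma 3.1.** *The duel lotteries are well defined, with weights that are Borel in $(h,x)$. A duel takes place, and hence someone wins, with probability*
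$$A(x)=\sum_iV_i(x_i,x)=\sum_iU_i(x_i,x). \tag{3.1}$$
*If manager $i$ finishes with $y$ while the others use the duel lotteries, then, given $\xi_0$, she wins with probability at most $U_i(y,x)$.*

*Proof.* In case (a), give weight $x_a/h$ to $he_a$ and the remaining weight to $0$. In case (b), $x$ lies in the polytope $\{z:\ 0\le z_i\le\mu,\ \sum_i z_i=M\}$. An extreme point of it has at most one coordinate in $(0,\mu)$. As $\mu<M\le2\mu$, the extreme points are the vectors $\mu e_a+\nu e_b$. In case (c), $S-x_d=(1-\delta_d)\nu$, and we give opponent $b$ the weight $x_b/(S-x_d)$, any opponent being suitable if $S=x_d$. Taking the weight vector of least Euclidean norm gives a semialgebraic, hence Borel, choice.

The probability of a duel is thus $A(x)$. The first sum in (3.1) equals $S/M=A(x)$ in cases (a) and (b). In case (c), it equals $\delta_d+(1-\delta_d)(\mu+\nu)/M=1$. The two sums agree termwise because $x_i/M\le x_i/h$ and because $x_d=\mu\ge h$ in case (c).

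For the last assertion we may assume that $y\ge h$, so that $U_i(y,x)=V_i(y,x)$. In case (a) this equals $1$. Otherwise, let the duel be between $a$ and $b$. If $i\ne a$, winning requires $Z_a\le y$, which has probability $\min(y/M,1)\le V_i(y,x)$. If $i=a$, it requires $Z_b\le y$, which has probability $1-(1-\delta_a)(1-y/M)^+=V_a(y,x)$. ∎

The next lemma is the monotonicity property on which Theorem 2.1 rests.

**Lemma 3.2.** *For all $x$ and $x'$,*
$$\sum_iV_i(x_i',x)+\sum_iV_i(x_i,x')\ge A(x)+A(x'). \tag{3.2}$$

*Proof.* Primes mark the quantities associated with $x'$. Write $V_i$ and $V_i'$ for the concave functions $V_i(\cdot,x)$ and $V_i(\cdot,x')$. Decompose $x$ and $x'$ as in Lemma 3.1. By Jensen's inequality, it suffices to prove that
$$\sum_iV_i(z_i')+\sum_iV_i'(z_i)\ge\mathbf 1_{\{z\ne0\}}+\mathbf 1_{\{z'\ne0\}} \tag{3.3}$$
for all $z$ and $z'$ that occur in the respective decompositions.

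If $z=0$, then $x$ is in case (a) and $V_i(y)=\min(y/h,1)$. A nonzero $z'$ has a coordinate $\mu'\ge h$, so (3.3) holds. The case $z'=0$ is symmetric.

It remains to consider
$$z=\mu e_a+\kappa\nu e_b,\qquad z'=\mu'e_{a'}+\kappa'\nu'e_{b'},$$
where $\kappa=1-\delta_a$ and $\kappa'=1-\delta'_{a'}$. Put $f(y)=\min(y/M,1)$ and $\tilde f(y)=\min(y/M',1)$. Then $V_a=1-\kappa+\kappa f$ and $V_i=f$ for $i\ne a$. The $V_i'$ are expressed through $\kappa'$ and $\tilde f$ in the same way.

Keep $M$ and $M'$ fixed and regard $\kappa,\kappa'\in[0,1]$ as free parameters. The left side of (3.3) is concave in each of them, so we need only check $\kappa,\kappa'\in\{0,1\}$. By (2.1),
$$\frac{\mu'}M+\frac\nu{M'}=\frac{\nu'}M+\frac\mu{M'}=\frac{M^2+M'^2}{2MM'}\ge1 .$$
Consequently,
$$f(\mu')+\tilde f(\nu)\ge1,\qquad f(\nu')+\tilde f(\mu)\ge1. \tag{3.4}$$

If $\kappa=\kappa'=1$, then (3.3) is the sum of these two inequalities. If $\kappa=\kappa'=0$, then $V_a$ and $V'_{a'}$ are identically $1$, and (3.3) follows. Let $\kappa=1$ and $\kappa'=0$. The first sum in (3.3) then equals $f(\mu')$. The second is at least $1+\tilde f(\nu)$, because $V'_{a'}=1$, one of $a$ and $b$ differs from $a'$, and $\mu\ge\nu$. Hence, (3.4) gives (3.3). The remaining case is symmetric. ∎

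The function $V_i$ can be discontinuous in $x$ where $S=h$. This is the reason for introducing $U_i$.

**Lemma 3.3.** *The function $U_i(y,x)$ is continuous in $x$.*

*Proof.* The function $M$ is continuous. The set where case (c) holds with a given $d$ is open, and every $\delta_i$ is continuous on it. As $x$ approaches a point of case (b), $M-S\to0$ while $\nu$ has a positive limit, so $\delta_i\to0$. At a point of case (a) we have $M=h>0$, and continuity follows from the bounds $\min(y/M,1)\le U_i(y,x)\le\min(y/h,1)$. ∎

We next solve (2.6). In the following lemma $i$ may also be $0$ or $*$.

**Lemma 3.4.** *The minimum in (2.6) is attained. A vector $\hat v$ attains it if and only if, for some $\lambda\in[0,1]$,*
$$\hat v=\lambda\bigl(u_j(\hat v)-u_i(\hat v)\bigr),\qquad \lambda\bigl(G_i(\hat v)-G_j(\hat v)\bigr)=\bigl(G_i(\hat v)-G_j(\hat v)\bigr)^+ . \tag{3.5}$$
*For such $\hat v$ and $\lambda$, and for $\hat u=u_i(\hat v)$,*
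$$\lambda\bigl(g_j(u)-g_i(\hat u)\bigr)+\frac{\lambda^2}2\|u-\hat u\|^2\le-R_{ij}\quad\text{for all }u\in K_j. \tag{3.6}$$

*Proof.* By (2.5), both $G_i(v)$ and $\|v\|^2/2-G_j(v)$ are convex and continuously differentiable. The objective in (2.6) is therefore the maximum of the two differentiable convex functions $\|v\|^2/2$ and $\|v\|^2/2+G_i(v)-G_j(v)$, and it is coercive. Conditions (3.5) say that zero belongs to its subdifferential at $\hat v$.

The function
$$L(v)=\frac12\|v\|^2+\lambda\bigl(g_i(\hat u)+\hat u\cdot v-G_j(v)\bigr)$$
is convex because $0\le\lambda\le1$. By (3.5), $\nabla L(\hat v)=0$ and $L(\hat v)=R_{ij}$. Hence, $L\ge R_{ij}$. Taking $v=\lambda(u-\hat u)$ and using $G_j(v)\ge g_j(u)+u\cdot v$ gives (3.6). ∎

## 4 Proof of Theorem 2.1

We use the following theorem of Žitković [24]. If a convex set of nonnegative random variables is closed and bounded in probability, then every family of its closed convex subsets with the finite intersection property has a common point. It applies to $\mathcal X=\prod_i\mathcal X_i$, whose elements can be viewed as random variables on $\Omega\times\{1,\dots,N\}$.

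Let $\mathcal X^+$ consist of the elements of $\mathcal X$ with strictly positive components. For $X\in\mathcal X$ and $Y\in\mathcal X^+$, define
$$\Psi(X,Y)=\mathbf E\Bigl(\sum_iV_i(X_i,Y)-A(Y)\Bigr).$$
As a function of $X$, it is concave and, by bounded convergence, continuous in probability. By (3.1) and (3.2), for $X,Y\in\mathcal X^+$,
$$\Psi(Y,Y)=0,\qquad\Psi(X,Y)+\Psi(Y,X)\ge0 .$$

The sets $C(Y)=\{X\in\mathcal X:\Psi(X,Y)\ge0\}$ are closed and convex. We check the finite intersection property. Given $Y^1,\dots,Y^l\in\mathcal X^+$, let $H$ be the matrix with entries $H_{kk'}=\Psi(Y^k,Y^{k'})$. Then $q^THq\ge0$ for every probability vector $q$. By von Neumann's minimax theorem, there is a probability vector $q$ such that all entries of $q^TH$ are nonnegative. By concavity, $\sum_kq_kY^k$ belongs to each of $C(Y^1),\dots,C(Y^l)$. Hence, there exists $\hat X\in\mathcal X$ with
$$\Psi(\hat X,Y)\ge0\quad\text{for all }Y\in\mathcal X^+ .$$

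We now apply Minty's argument. For $Y\in\mathcal X^+$ and $\epsilon\in(0,1)$, let $Y^\epsilon=(1-\epsilon)\hat X+\epsilon Y\in\mathcal X^+$. Then
$$0=\Psi(Y^\epsilon,Y^\epsilon)\ge(1-\epsilon)\Psi(\hat X,Y^\epsilon)+\epsilon\Psi(Y,Y^\epsilon)\ge\epsilon\Psi(Y,Y^\epsilon).$$
Since $U_i\le V_i$, it follows that
$$\mathbf E\Bigl(\sum_iU_i(Y_i,Y^\epsilon)-A(Y^\epsilon)\Bigr)\le0 .$$

Let $\Omega_0=\{I=0,\hat X=0\}$. On $\Omega_0$ we have $Y^\epsilon=\epsilon Y$, so the integrand equals $N-1$ for all small enough $\epsilon$. Letting $\epsilon\to0$ and using Lemma 3.3 off $\Omega_0$, we obtain
$$(N-1)\mathbf P(\Omega_0)+\mathbf E\,\mathbf 1_{\Omega_0^c}\Bigl(\sum_iU_i(Y_i,\hat X)-A(\hat X)\Bigr)\le0. \tag{4.1}$$
As $\mathcal X^+$ is dense in $\mathcal X$, this holds for all $Y\in\mathcal X$. Taking $Y=\hat X$ and recalling (3.1) shows that $\mathbf P(\Omega_0)=0$. Taking $Y$ that differs from $\hat X$ in the $i$th component only gives (2.4).

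Finally, let $\hat X$ satisfy (2.4) and let the managers use the duel lotteries. These are strategies because $\mathbf E(Z_i\mid\mathcal F)=\hat X_i$. Suppose manager $i$ uses a strategy $Z$ with $\mathbf E(Z\mid\mathcal F)\le Y\in\mathcal X_i$. Condition on $\mathcal F$, $\xi_0$ and $\xi_i$. By Lemma 3.1, the conditional Jensen inequality and (2.4), her probability of winning is at most
$$\mathbf E\,U_i(Z,\hat X)\le\mathbf E\,U_i(Y,\hat X)\le\mathbf E\,U_i(\hat X_i,\hat X).$$
In particular, $p_i\le\mathbf E\,U_i(\hat X_i,\hat X)$. By Lemma 3.1, both sides sum over $i$ to $\mathbf EA(\hat X)$. They are therefore equal for each $i$, and no deviation is profitable. ∎

## 5 Proof of Theorem 2.2

Let $(Z_1,\dots,Z_N)$ be an equilibrium.

**Part 1.** Let $p=\sum_jp_j=\mathbf P(\max_jZ_j\ge I)$. The upper bound is a union bound. If manager $j$ deviates to $Z$, she wins on $\{Z\ge I\}$ unless another manager reaches $I$. Hence, $\mathbf P(Z\ge I)\le p_j+p\le2p$.

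**Part 2.** Let $p=1-p_1$. Take a strategy $Z$ of manager 1 and $X^2,\dots,X^N\in\mathcal X_1$. By convexity, $(Z+X^2+\dots+X^N)/N$ is a strategy. It loses only if $Z<NI$ or $Z_j\ge X^j/N$ for some $j\ge2$. Since $\Gamma_j(B/N)\le N\Gamma_j(B)$, it loses with probability at most
$$\mathbf P(Z<NI)+N\sum_{j\ge2}\Gamma_j(X^j), \tag{5.1}$$
whatever the other strategies are. This gives the upper bound.

Clearly, $p\ge\mathbf P(Z_1<I)\ge1-\Gamma_1(I)$. By averaging with a strictly positive element, we find a strictly positive $B\in\mathcal X_1$ with $\mathbf E(Z_1\mid\mathcal F)\le2B$. Then $\mathbf P(Z_1<4B\mid\mathcal F)\ge1/2$. Given $j\ge2$ and $Y\in\mathcal X_j$, let manager $j$ deviate to $Z=4B\mathbf 1_{\{\xi_j\le Y/(4B)\}}$. We have
$$\mathbf P(Z>Z_1)\ge\frac18\,\mathbf E\min(Y/B,1).$$
On $\{Z>Z_1\}$ the deviator wins whenever manager 1 wins in the equilibrium. Hence, $\mathbf P(Z>Z_1)\le p_j+p\le2p$, and $D_j\le\Gamma_j(B)\le16p$.

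**Part 3 for $n=2$.** Let $p=\sum_{j>2}p_j=1-p_1-p_2$. We may assume that $k_1\ge k_2$. Put
$$k=\frac{k_2}{k_1},\quad B=k_1X^*,\quad z_i=\frac{Z_i}B,\quad\zeta=\max_{j>2}z_j,\quad\eta=\mathbf E\min(\zeta,2).$$
By the numéraire property, $\mathbf Ez_1\le1$ and $\mathbf Ez_2\le k$. Manager 1 can deviate to the Bell–Cover strategy $2\xi_1B$. Therefore,
$$p_1\ge1-\frac12\mathbf E\min(z_2,2)-\frac\eta2\ge1-\frac k2+\frac12\mathbf E(z_2-2)^+-\frac\eta2 .$$
Manager 2 can take the same kind of lottery with probability $k$ and receive nothing otherwise, so
$$p_2\ge k\Bigl(\frac12+\frac12\mathbf E(z_1-2)^+-\frac\eta2\Bigr).$$
Adding the two inequalities gives
$$p+\frac k2\bigl(\mathbf E(z_1-2)^++\mathbf E(z_2-2)^+\bigr)\le\eta. \tag{5.2}$$
By Jensen's inequality and because $2B\ge X^*$, we have $\eta\le2\sum_{j>2}\Gamma_j(X^*)$. This proves the upper bound.

Let $\tau=2+8/k$ and $F=\{\max(z_1,z_2)\ge\tau\}$. By (5.2), $\mathbf P(F)\le\eta/4$. Let $j>2$ and let $Z$ be any strategy of manager $j$. She can stake $Z$ on a further private lottery that pays $\tau B$ with probability $\min(Z/(\tau B),1)$. If it pays, she wins on $F^c\cap\{\zeta<\tau\}$. The event $F^c\cap\{\zeta\ge\tau\}$ has probability at most $p$, since on it managers 1 and 2 both lose in the equilibrium. Hence,
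$$\mathbf E\,\mathbf 1_{F^c}\min(Z/B,\tau)\le\tau(p_j+p)\le2\tau p. \tag{5.3}$$

Applying (5.3) to $Z=Z_j$ for every $j>2$, we obtain
$$\eta\le2\mathbf P(F)+2\tau(N-2)p\le\frac\eta2+2\tau(N-2)p .$$
Thus, $\mathbf P(F)\le\tau(N-2)p$. Applying (5.3) to $Z\in\mathcal X_j$ now yields
$$\Gamma_j(X^*)\le\Gamma_j(B)\le2\tau p+\mathbf P(F)\le\tau Np .$$
As $\tau\le10/k\le10/k_2$, the lower bound follows.

**Part 3 for a duel equilibrium.** Let $p=\sum_{j>n}p_j$. Since $h=0$, we have $U_i=V_i$ and $\mu=M/2$, and $V_i$ is unchanged when both its arguments are multiplied by the same positive number. Let $x=\hat X/X^*$, and let $M$ and $\delta_i$ correspond to $x$.

For $i\le n$, take $Y=(1-\epsilon)\hat X_i+\epsilon k_iX^*$ in (2.4). As $x_i\le M/2$, monotone convergence of the difference quotients gives
$$\mathbf E\,\frac{(1-\delta_i)(k_i-x_i)}M\le0. \tag{5.4}$$
Introduce
$$x_L=\sum_{i\le n}x_i,\qquad x_O=\sum_{j>n}x_j,\qquad c=1-\frac12\sum_{i\le n}\delta_i,\qquad\chi=\sum_{j>n}V_j(x_j,x).$$
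Then $c\in[1/2,1]$ and $\mathbf E\chi=p$. By (3.1) and the identity $\delta_ix_i=\delta_iM/2$, we have $\chi=c-x_L/M$. Also, $\sum_{i\le n}(1-\delta_i)k_i\ge c$ because $k_i\le1/2$. Summing (5.4) over $i\le n$ and adding the inequality $\mathbf E(x_L-1)\le0$, we obtain $\mathbf E\Delta\le0$, where
$$\Delta=\frac cM-2c+\chi+x_L=\frac{c(M-1)^2}M+\chi(1-M).$$

We have $\chi M=x_O$ unless some $j>n$ is dominant, in which case $M=2x_j$. In either case $\chi M\le2x_O$. The two expressions for $\Delta$ therefore give $\Delta\ge\chi-2\min(x_O,1)$. Taking expectations proves the upper bound.

Next, $\Delta\ge\mathbf 1_{\{M>8\}}-12\chi$. Indeed, if $M\le8$, then $\Delta\ge-7\chi$. If $\chi\ge1/4$, then $\Delta\ge-2\ge1-12\chi$. If $M>8$ and $\chi<1/4$, then $\Delta\ge(M-2)/2-M/4\ge1$. Hence, $\mathbf P(M>8)\le12p$. By (2.4), for $j>n$ and $Y\in\mathcal X_j$,
$$p\ge\mathbf E\min\Bigl(\frac Y{MX^*},1\Bigr)\ge\frac18\Bigl(\mathbf E\min\Bigl(\frac Y{X^*},1\Bigr)-12p\Bigr).$$
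Thus, $\Gamma_j(X^*)\le20p$, which implies the lower bound. ∎

## 6 Proof of Theorem 2.3

Theorem 2.2 reduces the task to problems with a given benchmark. As in [19], we treat them by a change of measure and an exponential Markov inequality.

For $v\in\mathbb R^m$, define $\mathbf P^v$ on $\mathcal F_t$ by $d\mathbf P^v/d\mathbf P=\exp(v\cdot W_t-t\|v\|^2/2)$. Let $X^{i,v}$ be the wealth of manager $i$ under the constant exposure $u_i(v)$. By Itô's formula, for any wealth process $X$ of this manager, the ratio $X_s/X_s^{i,v}$ has under $\mathbf P^v$ the drift rate
$$\bigl(u_s-u_i(v)\bigr)\cdot\bigl(\theta_i+v-u_i(v)\bigr).$$
This is nonpositive by the projection property, so the ratio is a supermartingale. By Fatou's lemma,
$$\mathbf E^v(X/X^{i,v}_t)\le1\quad\text{for all }X\in\mathcal X_i. \tag{6.1}$$
With $v=0$ this shows that $\mathcal X_i$ is bounded in probability. A convex combination of wealth processes is a wealth process whose exposure is a weighted average of theirs. Hence, (C) holds.

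Under $\mathbf P^v$, the variables $t^{-1}\ln X_t^{i,v}$ and $t^{-1}\ln(d\mathbf P/d\mathbf P^v)$ converge in probability to $G_i(v)$ and $-\|v\|^2/2$, respectively. Given $\epsilon>0$, it follows by (6.1) that for all large $t$, uniformly over $X\in\mathcal X_i$, the inequalities
$$X\le e^{t(G_i(v)+\epsilon)},\qquad X_t^{j,v}\ge e^{t(G_j(v)-\epsilon)},\qquad\frac{d\mathbf P}{d\mathbf P^v}\ge e^{-t(\|v\|^2/2+\epsilon)} \tag{6.2}$$
hold jointly with $\mathbf P^v$-probability at least $1/2$. This applies to the labels $0$ and $*$ too, the corresponding sets of wealths being singletons.

We claim that
$$\lim_{t\to\infty}\frac1t\ln\inf_{X\in\mathcal X_i}\Gamma_j(X)=-R_{ij}. \tag{6.3}$$
By (6.2),
$$\Gamma_j(X)\ge\frac12\exp\Bigl(-t\Bigl(\frac12\|v\|^2+(G_i(v)-G_j(v))^++3\epsilon\Bigr)\Bigr),$$
which gives the lower bound.

For the upper bound, take $\hat v$, $\hat u$ and $\lambda$ from Lemma 3.4 and let $B=X_t^{i,\hat v}$. Let $Y$ be the terminal wealth of manager $j$ under an exposure $u_s$. By (3.6),
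$$\Bigl(\frac YB\Bigr)^\lambda\le Ce^{-tR_{ij}}\exp\Bigl(\lambda\int_0^t(u_s-\hat u)\cdot dW_s-\frac{\lambda^2}2\int_0^t\|u_s-\hat u\|^2ds\Bigr),$$
where $C$ does not depend on $t$ or on the exposure. The last exponential has expectation at most $1$, and $\min(y,1)\le y^\lambda$. Therefore, $\Gamma_j(B)\le Ce^{-tR_{ij}}$, and (6.3) is proved.

Part 1 follows from (6.3) with $i=0$ and part 1 of Theorem 2.2. In the setting of part 3, (6.1) shows that the numéraire $X^*$ is a constant multiple of $X_t^{1,0}$. Hence, part 3 follows from (6.3) with $i=*$ and part 3 of Theorem 2.2.

For part 2, (6.3) gives $t^{-1}\ln D_j\to-R_{1j}$. It remains to show that, when there is an index,
$$\lim_{t\to\infty}\frac1t\ln\bigl(1-\Gamma_1(I)\bigr)=\lim_{t\to\infty}\frac1t\ln\bigl(1-\Gamma_1(NI)\bigr)=-J. \tag{6.4}$$
By convex duality, $\inf_v(G_1(v)-G_0(v))$ equals $r_1+\theta_1\cdot\beta-\alpha$ if $\beta\in K_1$ and equals $-\infty$ otherwise. By hypothesis, it is not zero. If it is positive, then $J=\infty$, and the constant exposure $\beta$ ends above $NI$ with certainty for large $t$. Thus, (6.4) holds.

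Suppose that the infimum is negative. For $v$ with $G_1(v)<G_0(v)$, apply (6.2) with $i=1$, $j=0$ and a small $\epsilon$. On that event $X\le I/2$ for large $t$, so
$$1-\Gamma_1(I)\ge\frac14e^{-t(\|v\|^2/2+\epsilon)} .$$
By convexity, such $v$ are dense in the constraint set of (2.7). This gives the lower bound in (6.4).

Let $\hat v$ attain the infimum in (2.7). It is nonzero because $w_1>w_0$. As Slater's condition holds, $G_1(\hat v)=G_0(\hat v)$ and $\hat v=\lambda(\beta-u_1(\hat v))$ for some $\lambda>0$. Consequently,
$$\ln\frac{X_t^{1,\hat v}}{I_t}=\text{const}-\frac1\lambda\,\hat v\cdot(W_t-t\hat v).$$
The Gaussian tail estimate gives $t^{-1}\ln\mathbf P(X_t^{1,\hat v}<NI)\to-J$, which completes the proof of (6.4). The limit in part 2 now follows from part 2 of Theorem 2.2. All the upper bounds were attained by constant exposures, so (5.1) proves the last assertion of part 2.

We prove part 4. Since $G_*(0)=w_1>w_j$, we have $R_{*j}>0$. Under the hypotheses, $G_i(v)=r_1+\|u_i(v)\|^2/2$ for $i=1,j$, and
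$$G_1(v)-G_*(v)=\frac12\|\Pi v\|^2,$$
where $\Pi$ is the orthogonal projection onto $K_1$. Let $\hat v$ and $\lambda$ satisfy (3.5) with $i=1$. If $\hat v=0$, then $\lambda=1$ and $u_j(0)=u_1(0)$, which contradicts $w_1>w_j$. Hence, $\hat v\neq0$, $\lambda>0$, $u_j(\hat v)\ne u_1(\hat v)$ and $G_1(\hat v)\ge G_j(\hat v)$. The last inequality means that $\|u_j(\hat v)\|\le\|u_1(\hat v)\|$, so
$$\hat v\cdot u_1(\hat v)=\lambda\bigl(u_j(\hat v)-u_1(\hat v)\bigr)\cdot u_1(\hat v)<0 .$$
Thus, $\Pi\hat v\ne0$ and $G_*(\hat v)<G_1(\hat v)$. If $G_1(\hat v)>G_j(\hat v)$, the objective that defines $R_{*j}$ is less than $R_{1j}$ at $\hat v$. If $G_1(\hat v)=G_j(\hat v)$, then $G_*<G_j$ near $\hat v$, and that objective is less than $R_{1j}$ at $(1-\epsilon)\hat v$ for small $\epsilon>0$. ∎

## 7 Concluding remarks

When $I=0$, inequality (2.4) can be solved explicitly in two settings.

First, suppose that all managers trade in one market, so that $\mathcal X_i=k_i\mathcal Y$, and let $X^*$ be the numéraire of $\mathcal Y$. Then $\hat X_i=k_iX^*$ satisfies (2.4), because the $\delta_i$ and $M/X^*$ are constants. A manager with at most half of the total capital wins with probability $k_i/\max(\sum_jk_j,\,2\max_jk_j)$. For two managers with equal capitals this is the solution of Bell and Cover [4].

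Second, suppose that the total wealth $S=\sum_i\hat X_i$ is a numéraire of $\mathcal X_1+\dots+\mathcal X_N$ and that $\hat X_i\le S/2$ for all $i$. Then $M=S$ and $\mathbf E(Y/S)\le\mathbf E(\hat X_i/S)$ for $Y\in\mathcal X_i$, so (2.4) holds. In this equilibrium the industry as a whole invests log-optimally, and $p_i=\mathbf E(\hat X_i/S)$ is the expected market share of manager $i$. Such an $\hat X$ exists whenever every manager has a twin with the same set $\mathcal X_i$. Indeed, the sum of the sets satisfies (C), closedness following from convex compactness, and one can average a decomposition of its numéraire over identical managers.

Let us illustrate Theorem 2.3 with the two-stock model of Browne [7]. There is no index and there is a common safe rate. Two managers trade one stock each, without constraints. The Sharpe ratios are $\vartheta_1>\vartheta_2\ge0$ and the correlation is $\rho\in(0,1)$. Conditions (3.5) give the decay rate of the probability that the weaker manager wins:
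$$R_{12}=\begin{cases}\dfrac{(\vartheta_1-\vartheta_2)^2}{4(1-\rho)},&\rho\vartheta_1\le(2-\rho)\vartheta_2,\\[2ex]\dfrac{\vartheta_2}\rho\Bigl(\vartheta_1-\dfrac{\vartheta_2}\rho\Bigr),&(2-\rho)\vartheta_2\le\rho\vartheta_1\le(2+\rho)\vartheta_2,\\[2ex]\dfrac{(\vartheta_1+\vartheta_2)^2}{4(1+\rho)},&(2+\rho)\vartheta_2\le\rho\vartheta_1 .\end{cases}$$
In the first regime, the exposures $u_1(\hat v)$ and $u_2(\hat v)$ both have volatility $(\vartheta_1+\vartheta_2)/2$. In the interior of the second, $\lambda=1$ and the weaker manager relies on a lottery with exponentially long odds. In the third, both volatilities equal $(\vartheta_1-\vartheta_2)/2$ and the weaker manager sells her stock short.

If manager $j$ has only cash and manager 1 has Sharpe ratio $\theta$, then
$$R_{1j}=\min_v\frac{v^2+(\theta+v)^2}2=\frac{\theta^2}4,\qquad R_{*j}=\min_v\Bigl(\frac{v^2}2+\Bigl(\frac{\theta^2}2+\theta v\Bigr)^+\Bigr)=\frac{\theta^2}8 .$$
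These are the rates quoted in the Introduction. The intuition is that a sole leader can set a fixed fraction of her capital aside for rare scenarios at no cost to her decay rate. A leader with an equal rival cannot afford to, since that would lower her chance against the rival by an amount that does not vanish as $t$ grows.

Several questions are not settled here. The existence proof uses the public signal, and we do not know whether it can be dispensed with in general. The statements about arbitrary equilibria do not use the signal and remain valid for the game without it. We have not determined the individual rates of all the weaker managers, nor the rates in arbitrary equilibria with three or more leaders. Finally, the strategies considered here respond to the market but not to deviations by rivals, so equilibria sustained by threats lie outside the model.

## References

[1] S. Alpern and J. V. Howard. Winner-take-all games: the strategic optimisation of rank. *Oper. Res.*, 65, 2017.

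[2] S. Basak and D. Makarov. Strategic asset allocation in money management. *J. Finance*, 69, 2014.

[3] M. R. Baye, D. Kovenock, and C. G. de Vries. The all-pay auction with complete information. *Econom. Theory*, 8, 1996.

[4] R. M. Bell and T. M. Cover. Competitive optimality of logarithmic investment. *Math. Oper. Res.*, 5, 1980.

[5] R. M. Bell and T. M. Cover. Game-theoretic optimal portfolios. *Management Sci.*, 34, 1988.

[6] S. Browne. Beating a moving target: optimal portfolio strategies for outperforming a stochastic benchmark. *Finance Stoch.*, 3, 1999.

[7] S. Browne. Stochastic differential portfolio games. *J. Appl. Probab.*, 37, 2000.

[8] U. Dulleck, P. Frijters, and K. Podczeck. All-pay auctions with budget constraints and fair insurance. Working Paper 0605, University of Vienna, 2006.

[9] A. Garivaltis. Game-theoretic optimal portfolios in continuous time. *Econ. Theory Bull.*, 7, 2019.

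[10] H. Hata, H. Nagai, and S.-J. Sheu. Asymptotics of the probability minimizing a "down-side" risk. *Ann. Appl. Probab.*, 20, 2010.

[11] C. Kardaras. Numéraire-invariant preferences in financial modeling. *Ann. Appl. Probab.*, 20, 2010.

[12] D. Kovenock and B. Roberson. Generalizations of the General Lotto and Colonel Blotto games. *Econom. Theory*, 71, 2021.

[13] D. Kramkov and W. Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Ann. Appl. Probab.*, 9, 1999.

[14] D. Lacker and T. Zariphopoulou. Mean field and $n$-agent games for optimal investment under relative performance criteria. *Math. Finance*, 29, 2019.

[15] Y. Liu, B. Ni, W. Shen, Z. Wang, and J. Zhang. Multiplayer General Lotto game. arXiv:2401.14613.

[16] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

[17] H. Nagai. Downside risk minimization via a large deviations approach. *Ann. Appl. Probab.*, 22, 2012.

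[18] H. Pham. A large deviations approach to optimal long term investment. *Finance Stoch.*, 7, 2003.

[19] A. A. Puhalskii. On portfolio choice by maximizing the outperformance probability. *Math. Finance*, 21, 2011.

[20] A. A. Puhalskii. On long term investment optimality. arXiv:1609.00587.

[21] C. Seel and P. Strack. Gambling in contests. *J. Econom. Theory*, 148, 2013.

[22] M. Stutzer. Portfolio choice with endogenous utility: a large deviations approach. *J. Econometrics*, 116, 2003.

[23] L. Wagman and V. Conitzer. Choosing fair lotteries to defeat the competition. *Internat. J. Game Theory*, 41, 2012.

[24] G. Žitković. Convex compactness and its applications. *Math. Financ. Econ.*, 3, 2010.
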